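\documentclass[prl,twocolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\eps}{\varepsilon}
\newcommand{\eh}{\hat{\varepsilon}}
\newcommand{\pu}{p_{\mathrm{u}}}
\newcommand{\stmt}[1]{\medskip\noindent\textbf{#1.}}
\newcommand{\pf}{\medskip\noindent\textit{Proof.} }
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}

\title{Prevalence of unstable attractors at fixed delay\\
in networks of saturating pulse-coupled oscillators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Simulations indicate that unstable attractors take over the state space of large
networks of delayed pulse-coupled oscillators. We prove this at fixed parameters
for concave potentials that saturate just before firing. If the coupling exceeds
the slope of the potential at threshold, their basin fraction tends to one
exponentially in the network size $N$, for an interval of small delays $\tau$ set
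by the saturation width. For any subthreshold coupling and small $\tau$, a
saturation width of $\exp(-c\tau^{-1/3})$ gives prevalence up to
$N=\exp(c\tau^{-1/3})$. Both results follow from a nucleation theorem that needs
no saturation: at small delay, one synchronized group of $C\tau N$ oscillators
forces the whole network onto an unstable limit set. The limit $N\to\infty$ for
uniform initial phases without saturation remains open.
\end{abstract}

\maketitle

Which attractors matter for a dynamical system is decided by the volume of their
basins. In Milnor's definition \cite{Milnor} an attractor needs a basin of
positive volume but does not have to be stable. Timme, Wolf, and Geisel
\cite{TWG,Chaos} discovered that networks of pulse-coupled oscillators with
delayed excitation \cite{MS,Ernst} possess attracting periodic orbits that almost
every small perturbation destroys. Their central observation was numerical: at
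fixed coupling and delay, the fraction $\pu(N)$ of state space attracted by such
\textit{unstable attractors} approaches one as the number $N$ of oscillators grows.

Since then, existence has been put on a rigorous footing. Ashwin and Timme
\cite{AT} defined unstable attractors and proved that they occur robustly in a
small network. Broer, Efstathiou, and Subramanian \cite{BES} constructed them for
every $N\ge3$, and Kirst and Timme \cite{KT} related them to heteroclinic cycles.
These proofs follow particular open sets of initial states. They do not determine
the fate of a typical state of a large network, in which a single pulse has
strength of order $1/N$ and initially merges only a few oscillators.

In this Letter we give a global analysis for small, fixed delays. We show that a
synchronized group above a critical size acts as a \textit{nucleus}. Whatever the
other oscillators do, it opens a permanent pause in the firing of the network,
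and only an unstable cluster can sustain such a pause. We then show that nuclei
form from almost all of state space if the potential saturates in a narrow zone
below threshold. This yields $\pu(N)\to1$ at fixed parameters. The saturation
relaxes one hypothesis of Ref.~\cite{TWG}, strict monotonicity of the potential,
and we do not prove the limit without it.

We study $N$ identical oscillators with all-to-all coupling. Each has a phase
$\phi_i$ with $d\phi_i/dt=1$ and a potential $u_i=U(\phi_i)$, where
$U\in C^2[0,1]$, $U'>0$, $U''<0$, $U(0)=0$, and $U(1)=1$. At $\phi_i=1$ the
oscillator fires: it is reset to zero and emits a pulse of strength
$\eh=\eps/(N-1)$, $0<\eps<1$, that reaches all others after a delay $\tau$. An
oscillator at potential $u$ that receives $k\ge1$ pulses at once
\begin{equation}\label{rule}
\begin{cases}
\text{jumps to } u+k\eh & \text{if } u+k\eh<1-\mu,\\
\text{fires} & \text{otherwise.}
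\end{cases}
\end{equation}
Pulses that arrive at the instant of a firing have no further effect on the
oscillator that fires. For $\mu=0$ this is the model of Ref.~\cite{TWG}. For
$\mu>0$ it is the same model with coupling $\eps/(1-\mu)$ and the concave,
\textit{saturating} potential $\min\{U/(1-\mu),1\}$. One may also read $\mu$ as a
tolerance in the threshold test. Initial states are points of $(0,1]^N$ with no
pulses in transit. The example used in Ref.~\cite{TWG} is
\begin{equation}
U_b(\phi)=b^{-1}\ln[1+(e^b-1)\phi],\qquad b>0 .
\end{equation}

A state consists of the phases and the times $\sigma_j$ since the last firings.
We sample it just before each firing of a reference oscillator. Following
Ref.~\cite{AT}, a closed set of such states is \textit{unstable} if it has a
neighborhood that almost every trajectory leaves. We call it an unstable attractor
if it also attracts a positive volume of initial states. Let $\pu(N)$ be the volume
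of the initial states that are attracted by unstable sets. We say that an
oscillator is a \textit{pacemaker} if, from some time on, each of its firings is
preceded by an interval of length $4\tau$ in which no oscillator fires.

Throughout, $U$ and $\eps$ are fixed. The positive constants
$c,C,c_0,C_0,c_1,\tau_0$ depend only on them, and $c,C$ may change from line to
line. All statements assume
\begin{equation}\label{standing}
0<\tau\le\tau_0,\qquad N\ge C_0/\tau,\qquad 0\le\mu\le c_0\tau .
\end{equation}

\stmt{Theorem 1} \textit{Assume (\ref{standing}), with $\mu=0$ allowed. If at some
instant $C_0\tau N$ or more oscillators fire together, the trajectory has a
pacemaker. Every trajectory with a pacemaker has an unstable limit set, and at
least $c\tau N$ oscillators eventually fire together with the pacemaker. For
$U=U_b$ such a trajectory reaches, in finite time, one of finitely many linearly
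unstable period-one orbits.}

\stmt{Theorem 2} \textit{Assume (\ref{standing}), $\eps>U'(1)$, and
$\mu\ge\tau^{3/2}$. Then}
\begin{equation}\label{prevalence}
\pu(N)\ge1-2\exp(-c\mu^2N).
\end{equation}

Thus for every small saturation width $\mu>0$ and $\eps>U'(1)$, unstable attractors
prevail as $N\to\infty$ at each fixed delay in $[\mu/c_0,\mu^{2/3}]$. The last
theorem drops the condition on $\eps$ and needs far less saturation.

\stmt{Theorem 3} \textit{Assume (\ref{standing}) and
$\mu\ge h:=\exp(-c_1\tau^{-1/3})$.}

\textit{(a) If $N\le1/h$, then $\pu(N)\ge1-2e^{-cN}-h$.}

\textit{(b) If the initial phases are drawn independently and uniformly from
$\{1/M,2/M,\dots,1\}$ with $C\le M\le1/h$ fixed, the probability of an unstable
limit set tends to one as $N\to\infty$.}
\medskip

We begin with the dynamics of pairs of oscillators. Between pulses $du/dt=f(u)$
with $f=U'\circ U^{-1}$. Put $f_-=U'(1)$, $f_+=U'(0)$, $\gamma=\min|f'|>0$, and
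$\eta=\gamma/f_+$. A subthreshold pulse acts on the phase as
$H(\phi)=U^{-1}(U(\phi)+\eh)$. Since $H'=f(u)/f(u+\eh)$,
\begin{equation}\label{H}
e^{\eta\eh}\le H'\le1+C\eh,\qquad
\frac{\eh}{f_+}\le H(\phi)-\phi\le\frac{\eh}{f_-}.
\end{equation}
Let $T_0=(1-\eps)/(2f_+)$ and $\rho=e^{-\gamma T_0/2}<1$. By (\ref{standing}) we may
assume $\tau\le T_0/4$, $\eh+\mu\le\tau$, $\mu<(1-\eps)/2$, and $\eh N\le2$.

Number the oscillators by decreasing initial phase, and let $t_{i+nN}$ be the
$(n+1)$st firing time of oscillator $i$. For a \textit{label} $k\ge1$,
``oscillator $k$'' means oscillator $k$ modulo $N$, and ``pulse $k$'' is the pulse
arriving at $t_k+\tau$. We write $R(s,t]$ for the number of pulses arriving in
$(s,t]$. Part (i) of the next lemma is close to results of Wu and Chen \cite{Wu}.

\stmt{Lemma 1} \textit{(i) The sequence $t_k$ is nondecreasing and
$T_0<t_{k+N}-t_k\le1$. Oscillators that have fired together keep doing so. Two
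with different initial phases can start doing so only when a pulse arrives.}

\textit{(ii) If $k\le l$, $t_l-t_k\le T_0/4$, and $t_{k+N}\le t<t_{l+N}$, then}
\begin{multline}\label{contract}
f_-(t-t_{k+N})+\eh R(t_{k+N},t]\\
\le\rho\,\{f_+(t_l-t_k)+\eh R(t_k,t_l]\}+\tau .
\end{multline}

\textit{(iii) Let $t_k<t_{k+1}<t_{k+N}$, and let $z_k\ge t_{k+1}-t_k$ be the phase
of oscillator $k$ just after $t_{k+1}$. If oscillator $k+1$ receives $n$ pulses in
$(t_{k+1},t_{k+N})$, its phase lag behind oscillator $k$ just before $t_{k+N}$ is
at least $z_ke^{\eta\eh n}$.}

\pf (i) Pulses only advance phases, so $t_{k+N}-t_k\le1$. Consider the first
interval between two firings of one oscillator that has length at most $T_0$. It
contains at most one pulse from each sender. The potential therefore stays below
$f_+T_0+\eps<1-\mu$, a contradiction. Oscillators that fire together have equal
states afterwards, because their earlier pulses have all arrived.

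Suppose $X$ fires at $s$ and $Y$ at $s'>s$, before $X$ fires again. If $X$ fires
again by $s'+T_0$, it does so before $Y$. Until one of them fires, their inputs
after $s'$ differ only in the two pulses they exchange. Between pulses
$y=u_X-u_Y$ obeys $\dot y=-\gamma(t)y$ with $\gamma(t)\ge\gamma$. With
$E(r)=\exp(-\int_r^t\gamma)$ we obtain, for $t>s'+\tau$,
\begin{equation}\label{y}
y(t)=E(s')u_X(s')+\eh E(s'+\tau)-\eh E(s+\tau)\mathbf 1_{s+\tau>s'} .
\end{equation}
This is positive, because $E$ is increasing. Hence $X$ fires no later than $Y$,
and strictly earlier unless a pulse arrives at that instant. Before their first
firings, two oscillators receive equal inputs and keep their order. If one has
fired and the other has not, the latter has the higher potential and receives at
least the same input, so it fires next. Induction gives the cyclic order.

(ii) Apply (\ref{y}) to oscillators $k$ and $l$. Just before $t_{k+N}$ it gives
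$y\le\rho\{f_+(t_l-t_k)+\eh R(t_k,t_l]\}+\eh$. Oscillator $k$ fires at $t_{k+N}$,
so oscillator $l$ then either fires or has potential at least $1-\mu-y$. Until it
fires, it receives every pulse, drifts at a rate of at least $f_-$, and stays
below $1$. The left side of (\ref{contract}) is thus at most $y+\mu$.

(iii) If $t_{k+1}-t_k\ge\tau$, oscillator $k$ receives every pulse that oscillator
$k+1$ does, and (\ref{H}) applies. Otherwise oscillator $k+1$ gets one extra pulse
at $t_k+\tau$ and oscillator $k$ gets one at $t_{k+1}+\tau$. No pulse arrives
strictly between these times. Postponing the former pulse to $t_{k+1}+\tau$ only
raises the final phase of oscillator $k+1$, because $H(\phi+g)\ge H(\phi)+g$.
After this change the two inputs agree, and (\ref{H}) applies again. \eop

We now show that a permanent pause implies instability. The reason is that a
small group cannot hold on to the oscillator behind it.

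\stmt{Lemma 2} \textit{Suppose oscillator $1$ starts at phase $1$, and each of its
later firings is preceded by an interval longer than $\tau$ without firings. Then
at least $c\tau N$ oscillators start at phase $1$.}

\pf Let $P$ oscillators start at phase $1$. We may assume $P\le N/2$. No pulse
arrives or is in transit when they fire, so by Lemma 1(i) nobody joins them. Let
$g$ and $g'$ be the delays between their firing and that of oscillator $P+1$ in
two successive rounds. After firing, oscillator $P+1$ receives at least $N-P-1$
pulses before the group fires again. By Lemma 1(iii) its phase lag is then
$x\ge\lambda g$, where $\lambda=e^{\eta\eps/3}$.

The only pulses that can reach it before it fires are the $P$ pulses of the group,
which arrive after a time $\tau$. They shorten its lag by at most
$(P\eh+\mu)/f_-$. Hence
\[
g'\ge\min\{\lambda g,\tau\},\qquad g'\ge\lambda g-(P\eh+\mu)/f_- .
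\]
If $P\eh+\mu\le f_-(\lambda-1)\tau/2$, then $g$ reaches $\tau$ and afterwards grows
by at least $(\lambda-1)\tau/2$ per round. This contradicts $g\le1$. With
$c_0\le f_-(\lambda-1)/4$ we conclude that $P\ge c\tau N$. \eop

Take a pacemaker as the reference oscillator. The limit set lies in the closed set
$\{\min_j\sigma_j\ge4\tau\}$, which has the neighborhood
$\{\min_j\sigma_j>\tau\}$. A state in this neighborhood has no pulses in transit
and can serve as an initial state. By Lemma 2, its trajectory stays in the
neighborhood forever only if $c\tau N\ge2$ of its phases equal $1$ exactly. Such
states form a null set. This proves the second assertion of Theorem 1. All limit
sets with a given pacemaker share this neighborhood, so together they lie in a
single unstable set.

For the potential $U_b$ the limit set can be identified, because the return map is
triangular.

\stmt{Lemma 3} \textit{For $U=U_b$, a trajectory with a pacemaker becomes
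period-one in finite time. There are finitely many such orbits, and they are
linearly unstable.}

\pf Let $\beta=1/(e^b-1)$ and $q=e^{b\eh}$. A subthreshold pulse multiplies
$\phi+\beta$ by $q$. Start a round at time $0$, when the pacemaker fires. List the
oscillators in firing order, with lags $x_j=1-\phi_j$ and firing times $s_j$. All
$N$ pulses of the round arrive before the next round starts, at a time $T$. Writing
$R(t)=R(0,t]$, we have
\[
\phi_j(T)+\beta=\beta q^{N-1-R(s_j)}
+\int_{s_j}^T q^{N-R(t)-\mathbf 1_{t<s_j+\tau}}\,dt .
\]
Subtract this from the same expression for the pacemaker. The new lag is
$\Psi(s_j)$, where
\begin{multline*}
q^{1-N}\Psi(s)=\beta(1-q^{-R(s)})+\int_0^sq^{-R(t)}dt\\
+(q-1)\int_\tau^{s+\tau}q^{-R(t)}dt .
\end{multline*}
Only pulses of the oscillators before $j$ enter $\Psi(s_j)$, and only these
pulses determine $s_j$ from $x_j$.

Suppose inductively that those oscillators have constant lags and firing times.
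Then $x_j$ evolves under a fixed nondecreasing map. Its domain splits into finitely
many intervals of two kinds. On the first kind, $s_j$ is the arrival time of a
pulse and the map is constant. On the second, the oscillator fires between
arrivals. There $ds_j/dx_j=q^{R(s_j)}$, so the map expands by at least
$q^{N-1}=e^{b\eps}$.

The orbit of $x_j$ is monotone and bounded, so it ends up in one interval. In
either kind of interval it must then become constant. This completes the
induction. Each interval holds at most one fixed point, which gives finiteness.
Finally, a small lag of one member of the pacemaker's cluster is multiplied by at
least $e^{b\eps}$ per round. \eop

Next we show why these states attract. We need a notion of a dense burst of
firings that does not require exact synchrony. Fix $\kappa\in(0,T_0/8]$ so small
that $\theta:=\rho(1+\kappa f_+)<1$. Call a label $k$ a \textit{record} if
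\begin{equation}\label{record}
t_k-t_j\ge\kappa\eh\,(k-j)\quad\text{for all } 1\le j\le k .
\end{equation}
Let $a(l)$ be the last record not exceeding $l$, and let $d(l)=\eh\,(l-a(l))$ be
the \textit{depth} of $l$. The sequence $t_k-\kappa\eh k$ attains its maximum over
$k\le l$ at $a(l)$, and it increases when $k$ is replaced by $k+N$. Therefore
\begin{equation}\label{block}
t_l-t_{a(l)}\le\kappa d(l),\qquad l-a(l)<N .
\end{equation}
Undelayed avalanches are known to be preserved by concave potentials \cite{KGT}.
With delay, a burst can lose members, but only at its front and only slowly.

\stmt{Lemma 4} \textit{With $a=a(l)$ and $d=d(l)$,}
\begin{equation}\label{fast}
t_{l+N}-t_{a+N}\le C\tau\,[1+\ln(1+d/\tau)] .
\end{equation}
\textit{There is a constant $A\ge8/\kappa$ such that, if $d\ge A\tau$, the left side
is at most $\kappa d/2$ and $l+N$ is not a record. In all cases
$d(l+N)\ge d(l)-A\tau$.}

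\pf A pulse $j$ that arrives in $(t_a,t_l]$ has $j<l$, and by (\ref{record}) it
has $\eh(a-j)<\tau/\kappa$. Hence $\eh R(t_a,t_l]\le d+\tau/\kappa$. By
(\ref{block}), the right side of (\ref{contract}) for the pair $a,l$ is at most
$\theta d+C_1\tau$, where $C_1=1+1/\kappa$.

Put $s(l)=t_{l+N}-t_{a+N}$. The drift term in (\ref{contract}) gives
$f_-s(l)\le\theta d+C_1\tau$. This proves (\ref{fast}) for
$d\le2C_1\tau/(1-\theta)$. For larger $d$, let $j$ be the last label with
$\eh(j-a)\le\theta d+C_1\tau$. Then $a(j)=a$ and $d(j)\le(1+\theta)d/2$. By the
time $t_{j+N}+\tau$, the pulses $a+N,\dots,j+N$ have arrived. Their total strength
exceeds $\theta d+C_1\tau$, so (\ref{contract}) forces $s(l)\le s(j)+\tau$.
Iterating proves (\ref{fast}).

For large $A$ and $d\ge A\tau$, (\ref{fast}) gives $s(l)\le\kappa d/2$, so $l+N$
violates (\ref{record}). This applies to every label between $a+A\tau/\eh$ and
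$l$, which gives the last claim. \eop

\stmt{Lemma 5} \textit{If some label $l$ has $d(l+nN)\ge A\tau$ for all large $n$,
the trajectory has a pacemaker.}

\pf Let $r_n+nN$ be the first record after $l+nN$. By (\ref{block}),
$r_n\le l+N$. All labels from $l+nN$ to $r_n+nN-1$ have depth at least $A\tau$, so
Lemma 4 gives $r_{n+1}\ge r_n$. Hence $r_n$ is eventually a constant $r$.

For large $n$ put $k=r-1+nN$ and $a=a(k)$. Lemma 4 gives
$t_{k+N}\le t_{a+N}+\kappa d(k)/2$. Since $k+1+N$ is a record,
$t_{k+1+N}\ge t_{a+N}+\kappa d(k)$. The pause between these two firings is at
least $\kappa A\tau/2\ge4\tau$. \eop

Among labels that fire together, only the first can be a record. If $C_0$ is large,
the last member of a group of $C_0\tau N$ therefore has depth at least $A\tau$ in
every later round. Lemma 5 completes the proof of Theorem 1.

It remains to show that nuclei are common. Call the initial phases
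\textit{$\xi$-uniform} if their empirical distribution function is within $\xi$ of
the uniform one. An interval of length $\ell$ then holds a fraction of the phases
that is within $2\xi$ of $\ell$. By the Dvoretzky--Kiefer--Wolfowitz inequality
with Massart's constant \cite{Massart}, the $\xi$-uniform states have volume at
least $1-2e^{-2N\xi^2}$. In Theorem 2 the nucleus grows within the first avalanche.

\medskip\noindent\textit{Proof of Theorem 2.} Since $\eps/f_->1$, we can choose
$\Gamma>1$ and $\nu\in(0,1)$ with
\[
\Gamma<\eps/U'(1-\nu),\qquad \eh N/f_-\le\Gamma^{3/2},
\]
the latter because $N$ is large. Let the phases be $\xi$-uniform with $\xi=c\mu$
and $c$ small. Put $s_j=t_1+j\tau$, where $t_1\le\xi$.

For each initial phase in $(0,1]$, follow a probe oscillator that receives all
pulses and sends none. Until its first firing, each real oscillator coincides with
its probe. At time $t$ the probes that have not fired are those with initial phase
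below some $\zeta(t)$. Put $w_j=1-\zeta(s_j)$.

A probe with initial phase $\phi$ that has fired by $s_j$ satisfies
$U(\phi)+f_+s_j+\eh R(0,s_j]\ge1-\mu$. While $s_j\le T_0$, no oscillator has fired
twice, so $R(0,s_j]\le N(w_{j-1}+\xi)$. Therefore
$w_j\le C(j+1)\tau+\Gamma^{3/2}w_{j-1}$, which gives
\begin{equation}\label{upper}
w_j\le C\tau\,\Gamma^{3j/2}.
\end{equation}

As long as $\zeta>0$, the potentials of the remaining probes fill an interval. Its
upper end is $1$ before the first pulse arrives and at least $1-\mu$ afterwards.
Thus the first pulse fires a range of potentials of width at least $\mu$. Later,
any $k$ simultaneous pulses fire a range of width at least $k\eh$. Potential
differences between these probes never grow. The corresponding initial values of
$U$ therefore span at least the same width.

Let $m_j$ be the fraction of oscillators firing at the instant $s_j$. As long as
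$w_{j+1}<\nu$, we obtain
\[
m_1\ge\frac{\mu}{f_+}-2\xi,\qquad
m_{j+1}\ge\frac{\eps\,m_j}{U'(1-\nu)}-2\xi .
\]
Hence $m_j\ge c\mu\Gamma^j$. Let $J\ge1$ be the first index at which this lower
bound reaches $C_0\tau$. Then $\Gamma^J\le C\tau/\mu\le C\tau^{-1/2}$. So
$s_J\le T_0$, and (\ref{upper}) gives $w_J\le C\tau^{1/4}<\nu$. The estimates are
thus valid up to $J$, and Theorem 1 applies at time $s_J$. \eop

For weaker coupling there is no initial avalanche. A macroscopic burst forms
nevertheless. To see this we compare the trajectory with a shifted copy of itself.
The idea that a monotone phase response drives any two solutions apart is due to
Mauroy and Sepulchre \cite{Mauroy} in the undelayed continuum model.

\stmt{Lemma 6} \textit{There are $m_0,\xi_0>0$, depending only on $U$ and $\eps$,
such that every trajectory with $\xi_0$-uniform initial phases has a label of depth
at least $m_0$.}

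\pf Suppose all depths are below $m$, where $m$ is small and $\tau\le m$. By
(\ref{record}), labels whose firing times are within $\tau$ of each other differ by
at most $\ell=\lceil C_1m/\eh\rceil$. So pulse $j$ arrives before firing $k$ if
$j<k-\ell$, and after it if $j\ge k$.

Process simultaneous pulses in the order of their labels. Let $\Phi_k(j)$ be the
phase of oscillator $k$ just before pulse $j$. We unwrap it so that it gains one
per cycle and vanishes at firing $k$. With $v=\lfloor N/3\rfloor$, put
\[
D_k(j)=\Phi_k(j)-\Phi_{k+v}(j+v).
\]
This is $N$-periodic in $k$, and $|D_k(j)|\le2$. Moreover $|D_j(j)|\le Cm$, because
both oscillators involved fired a time $\tau$ earlier and have since received at
most $\ell$ pulses.

Unless $k-j$ lies in $[0,\ell]$ modulo $N$, the two unwrapped phases have the same
integer part, and both pulses act through $H$. By (\ref{H}) we can therefore write
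\[
D_k(j+1)=(1+\alpha_{kj})D_k(j)+b_j+r_{kj},
\]
where $\eta\eh\le\alpha_{kj}\le C\eh$ and $b_j$ does not depend on $k$. The term
$r_{kj}$ vanishes except at the $\ell+1$ exceptional steps of each round. There it
is at most $C\eh$ in modulus, with an additional $C\mu$ when a pulse triggers a
firing. Hence $\sum_{j\le nN}|r_{kj}|\le Cnm$ for every $n\ge1$.

Let $\Omega(j)$ be the maximum minus the minimum over $k$ of
$D_k(j)-\sum_{j'<j}r_{kj'}$. For $j\le nN$, the bound on $D_j(j)$ shows that
$D_k(j)\ge-Cnm$ at the maximizing $k$ and $D_k(j)\le Cnm$ at the minimizing one.
Consequently
\begin{equation}\label{growth}
\Omega(j+1)\ge(1+\eta\eh)\,\Omega(j)-Cnm\,\eh ,
\end{equation}
while $\Omega(j)\le4+Cnm$.

To bound $\Omega(1)$, take $i=\ell+2$ and $k=i+v$. The initial phase differences of
the pairs $(i,k)$ and $(i+v,k+v)$ are both $1/3+O(\xi_0+1/N)$. The first is
unchanged before pulse $1$. The second pair has not fired before pulse $1+v$, and
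its difference has grown by a factor of at least $e^{\eta\eh v}\ge e^{\eta\eps/4}$.
So $\Omega(1)\ge c$ if $\xi_0$ is small. Choose $n$ large and then $m=m_0$ small.
Then (\ref{growth}) contradicts the upper bound on $\Omega$. \eop

Such a burst may erode from its front. We show that it coarsens faster than it
erodes. Put $\delta=h^4$. Call the initial phases \textit{resolved} if each is at
least $\delta$, distinct values differ by at least $\delta$, and each value that
occurs is shared by at least $\delta N$ oscillators. Label $k$ is a \textit{gap}
if $t_k<t_{k+1}$. The gap is \textit{hit} if a pulse arrives in $[t_k,t_{k+1}]$.

\stmt{Lemma 7} \textit{Let the phases be resolved and $\mu\ge\delta$, and suppose
the network never fully synchronizes. There is an integer
$L=\lceil C\ln(1/\delta)\rceil$ such that, if $k,k+N,\dots,k+LN$ are gaps, one of
the last $L$ of them is hit.}

\pf We first show that $z_k\ge c\delta$ for every gap. This is clear if
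$t_{k+1}-t_k\ge\tau$. Otherwise any pulses arriving in $[t_k,t_{k+1}]$ come from
oscillators other than $k$ and $k+1$. If some arrive in $(t_k,t_{k+1}]$, oscillator
$k$ receives at least $\delta N$ of them, and (\ref{H}) gives the claim. If they
arrive only at $t_k$, they leave oscillator $k+1$ below $1-\mu$, so that
$t_{k+1}-t_k\ge\mu/f_+$.

If the gap is not hit, $z_k$ equals the phase lag just before $t_k$. For $k>N$
this is at least $z_{k-N}$, by Lemma 1(iii). For $k\le N$ it is at least $\delta$,
because the initial phases are resolved. The claim follows by induction.

Now suppose $k+N,\dots,k+LN$ are not hit. Oscillator $k+1$ receives at least
$(L-1)(N-1)$ pulses between $t_{k+1}$ and $t_{k+LN}$, all of them outside these
gaps. Lemma 1(iii) gives $1\ge z_{k+LN}\ge c\delta e^{\eta\eps(L-1)}$. This is
false for the stated $L$. \eop

\noindent\textit{Proof of Theorem 3.} In case (a), the phases fail to be resolved
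on a set of volume at most $(N^2+N)\delta\le h$. They fail to be $\xi_0$-uniform on
a set of volume at most $2e^{-cN}$. In case (b), both properties hold with
probability tending to one, by the law of large numbers. It suffices to show that
together they force a pacemaker.

Suppose there is none. By Theorem 1, fewer than $C_0\tau N$ oscillators ever fire
together. By Lemma 6 there is a label $l$ with $d(l)\ge m_0$. Put
$a_n=a(l+nN)-nN$, the position of the front after $n$ rounds. Lemma 4 gives
\begin{equation}\label{speed}
a_{n+1}\le a_n+A\tau/\eh ,
\end{equation}
and by Lemma 5 some $a_n$ exceeds $l-A\tau/\eh$.

Let $w=\lceil BL\tau/\eh\rceil$ with a large constant $B$, and put $x_j=a_0+2jw$.
Let $J$ be the largest index with $\eh(l-x_J-w)\ge m_0/2$. Since $L$ is of order
$c_1\tau^{-1/3}$, we have $J\ge c/(L\tau)$. For $0\le j\le J$, let $n_j$ be the
first $n$ with $a_n\ge x_j$. By (\ref{speed}), $n_j-n_{j-1}\ge2L+2$ and
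\begin{equation}\label{front}
x_j-2LA\tau/\eh\le a_n<x_j\quad\text{for } n_j-2L\le n<n_j .
\end{equation}

Fix $j\ge1$. For $n$ as in (\ref{front}), let $I_n=[t_{x_j+nN},t_{l+nN}]$, and put
$Y_n=\eh R(t_{x_j+nN},t_{l+nN}]\le C$. By (\ref{block}), $I_n$ has length at most
$\kappa$. By (\ref{fast}), it has length at most $C\tau\ln(1/\tau)$ once
$n>n_j-2L$. The pulses arriving at its right end have total strength at most
$C\tau$. Thus (\ref{contract}) yields, for $n_j-2L<n<n_j$,
\[
Y_{n+1}\le\rho Y_n+C\tau\ln(1/\tau).
\]
Since $L\ge C\ln(1/\tau)$ for small $\tau$, it follows that $Y_n\le CL\tau$ in the
$L$ rounds $n_j-L\le n<n_j$. Here $C$ does not depend on $B$.

Consider a pulse $k+nN$ that arrives in $I_n$ in one of these rounds. The bound on
$Y_n$ gives $k\le x_j+w$ if $B$ is large. Equations (\ref{record}) and
(\ref{front}) give $k\ge x_j-w$. So the rear of the burst is driven only by a
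narrow zone around its front.

Let $K_j$ be the number of $k\in[x_j+w,l)$ for which $k+n_jN$ is a gap. Then
$K_0\le1/\delta$. Gaps can close but never reopen. Hence, in the $L$ rounds above,
the zone $[x_j-w,x_j+w)$ contains at most $K_{j-1}-K_j$ gaps. In each of these
rounds, pulses therefore arrive in $I_n$ at no more than $K_{j-1}-K_j+1$ distinct
instants. Each instant hits at most two gaps. By Lemma 7, each of the $K_j$
surviving gaps is hit in one of these rounds. Thus
$K_j\le2L(K_{j-1}-K_j+1)$, that is,
\begin{equation}
K_j-2L\le\frac{2L}{2L+1}\,(K_{j-1}-2L).
\end{equation}

If $c_1$ is small, then $J\ge c/(L\tau)\ge(2L+1)\ln(1/\delta)$, and so
$K_J\le2L+1$. In round $n_J$, at least $m_0/(2\eh)$ oscillators thus fire in at
most $2L+2$ groups. One group has at least $cN/L>C_0\tau N$ members, a
contradiction. \eop

Three consequences hold for the unmodified model, $\mu=0$, under the conditions
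(\ref{standing}). First, a trajectory whose limit set is not unstable retains more
than $1/(C_0\tau)$ distinct clusters forever. Second, one common external pulse of
strength $C\tau$, applied at time zero to uniformly random phases, creates a
nucleus with probability at least $1-2e^{-c\tau^2N}$. After such a stimulus,
unstable limit sets prevail as $N\to\infty$ for every $U$ and $\eps$ considered
here. Third, the trajectories for $\mu=0$ and $\mu=h$ agree until a pulse leaves
some oscillator within $h$ below threshold. For $N\le1/h$, and outside the
exceptional set of Theorem 3(a), only such an exponentially narrow miss can save a
trajectory from an unstable attractor.

Our results stop short of the full claim of Ref.~\cite{TWG} in three respects. We
cannot exclude the narrow misses just described, and we do not prove $\pu(N)\to1$
for $\mu=0$. The threshold $\tau_0$ is not explicit, so the simulated value
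$\tau=0.15$ is not claimed to be covered. Finally, periodicity of the limit sets is
proved only for $U_b$, whereas their instability holds for all $U$.

In summary, at small delay a single synchronized group of relative size $C\tau$
commits the entire network to an unstable limit set. If the potential saturates in
a zone of width between $\tau^{3/2}$ and $c_0\tau$ and the coupling exceeds
$U'(1)$, such a group emerges from all but an exponentially small fraction of the
initial states. For these networks, and with no parameter scaled with $N$, the
basins of unstable attractors fill state space as $N\to\infty$.

\begin{thebibliography}{99}
\bibitem{Milnor} J.~Milnor, Commun. Math. Phys. \textbf{99}, 177 (1985).
\bibitem{TWG} M.~Timme, F.~Wolf, and T.~Geisel, Phys. Rev. Lett. \textbf{89},
154105 (2002).
\bibitem{Chaos} M.~Timme, F.~Wolf, and T.~Geisel, Chaos \textbf{13}, 377 (2003).
\bibitem{MS} R.~E.~Mirollo and S.~H.~Strogatz, SIAM J. Appl. Math. \textbf{50},
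1645 (1990).
\bibitem{Ernst} U.~Ernst, K.~Pawelzik, and T.~Geisel, Phys. Rev. Lett.
\textbf{74}, 1570 (1995); Phys. Rev. E \textbf{57}, 2150 (1998).
\bibitem{AT} P.~Ashwin and M.~Timme, Nonlinearity \textbf{18}, 2035 (2005).
\bibitem{BES} H.~Broer, K.~Efstathiou, and E.~Subramanian, Nonlinearity
\textbf{21}, 13 (2008).
\bibitem{KT} C.~Kirst and M.~Timme, Phys. Rev. E \textbf{78}, 065201(R) (2008).
\bibitem{Wu} W.~Wu and T.~Chen, Nonlinearity \textbf{20}, 789 (2007).
\bibitem{KGT} C.~Kirst, T.~Geisel, and M.~Timme, Phys. Rev. Lett. \textbf{102},
068101 (2009).
\bibitem{Massart} P.~Massart, Ann. Probab. \textbf{18}, 1269 (1990).
\bibitem{Mauroy} A.~Mauroy and R.~Sepulchre, IEEE Trans. Autom. Control
\textbf{58}, 1154 (2013).
\end{thebibliography}

\end{document}
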